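# On Depth in Infinite Dimensional Neural Networks: A Strict Hierarchy for Uniform Approximation without Compactness

Claude

*Autonomous unpublished manuscript*

## Abstract

On a compact set of input functions, a network with one hidden layer approximates every continuous operator, so depth makes no difference to what can be approximated. Bounded sets of functions are rarely compact. On such sets it has been unclear what depth contributes once every layer has infinitely many units.

We show that each additional layer enlarges the set of approximable operators. For every Lipschitz, non-affine activation and every $L$, we construct a network with $L+1$ hidden layers and bounded affine maps on $L^2$ that no such network with $L$ hidden layers approximates uniformly on the unit ball of $C([0,1])$. The result comes from a depth hierarchy for ordinary vector-valued networks in dimension $d$. There is a network with $L+1$ hidden layers, width $O(d)$ and spectral norms $O(1)$ that networks with $L$ hidden layers, of any width, approximate hardly better than the zero map does, unless the product of their spectral norms is polynomially large in $d$.

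## 1. Introduction

Let $\mathcal G_L=\{T_L\circ g\circ T_{L-1}\circ\cdots\circ g\circ T_0\}$ be the networks with $L$ hidden layers, built from continuous affine maps $T_\ell$ and a pointwise activation $g$. Given a set $E$ of inputs, the maps these networks can approximate form the uniform closure $\operatorname{cl}(\mathcal G_L|_E)$. *If the number of units is unlimited, does this closure depend on $L$?*

For bounded $E\subset\mathbb R^d$ it does not, because one hidden layer is already universal (Cybenko, 1989; Hornik, 1991; Leshno et al., 1993). The same holds for compact sets of functions. Stinchcombe (1999) treated functionals, and Guss and Salakhutdinov (2019) treated operators between function spaces. The latter also showed that finitely many hidden units suffice. Under compactness, neither more layers nor infinitely many hidden units change the closure.

In infinite dimensions, however, compactness is a strong hypothesis. It requires all inputs to be resolved by one finite discretization at each accuracy. An approximant chosen for one compact family carries no guarantee for inputs of the same amplitude with finer detail. A guarantee at all resolutions requires approximation on a ball. This leads back to two questions of Guss and Salakhutdinov: which infinite dimensional networks suffice for approximation, and whether a regular operator has approximants with regular weights.

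**Our Contributions.** We prove that for layers bounded on $L^2$, and the unit ball $E$ of $C([0,1])$,
$$\operatorname{cl}(\mathcal G_1|_E)\subsetneq\operatorname{cl}(\mathcal G_2|_E)\subsetneq\operatorname{cl}(\mathcal G_3|_E)\subsetneq\cdots .$$
In particular no fixed depth is universal, even for Lipschitz operators. On compact families of $\lambda$-Lipschitz inputs, where one hidden layer is universal, we show that removing a single layer forces the norms of the weights to grow polynomially in $\lambda$. We also obtain a separation between every two consecutive depths for finite vector-valued networks. It holds at constant accuracy, for targets with dimension-independent Lipschitz constants, and against unlimited width. The published separations we know of that allow unlimited width compare only one hidden layer with two.

## 2. Preliminaries

Write $\mathcal H=L^2([0,1])$. Finite dimensional spaces carry the Euclidean norm, and linear maps carry the operator norm. Fix a function $g:\mathbb R\to\mathbb R$ that is $1$-Lipschitz and not affine. Up to scaling this includes ReLU, tanh, softplus and GELU.

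**Definition 1 (Networks and Gain).**

1. An **infinite network** with $L$ hidden layers is a map $G=T_L\circ g\circ\cdots\circ g\circ T_0$ on $\mathcal H$. Here $T_\ell f=W_\ell f+b_\ell$, with $W_\ell$ bounded and linear and $b_\ell\in\mathcal H$. These networks form the class $\mathcal G_L$.
2. A **finite network** has the same form, with affine maps between Euclidean spaces of arbitrary finite dimensions. Each hidden unit may have its own $1$-Lipschitz activation.
3. The **gain** of a network is $\Gamma(G)=\prod_{\ell=0}^L\|W_\ell\|$.

Two layer networks correspond to $L=1$. The gain bounds the Lipschitz constant. It is the quantity controlled by spectral normalization (Miyato et al., 2018) and a leading factor in margin bounds (Bartlett et al., 2017).

We identify a finite tuple of functions with their concatenation on equal subintervals of $[0,1]$. This commutes with $g$, so $\mathcal G_L$ includes networks with any finite number of channels. Admissible layers include $L^2$-bounded integral operators, bounded Fourier multipliers, and the pointwise linear terms of neural operators (Kovachki et al., 2023).

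## 3. Main Results

Let $E=\{f\in C([0,1]):\|f\|_\infty\le1\}$, and let $E_\lambda$ be the compact set of $\lambda$-Lipschitz functions in $E$.

**Theorem 2.** *For every $L\ge1$ there is a network $G^*\in\mathcal G_{L+1}$ such that every $G\in\mathcal G_L$ satisfies*
$$\sup_{f\in E}\|G(f)-G^*(f)\|_{\mathcal H}>\tfrac12 .$$
*Moreover $\operatorname{cl}(\mathcal G_L|_E)\subsetneq\operatorname{cl}(\mathcal G_{L+1}|_E)$.*

The weights of $G$ may have any finite norm. On each $E_\lambda$ a shallow approximant of $G^*$ does exist, and the next theorem bounds its gain from below.

**Theorem 3.** *For the same $G^*$ there is $\beta=\beta(L)>0$ such that, for all sufficiently large $\lambda$, every $G\in\mathcal G_L$ with $\sup_{f\in E_\lambda}\|G(f)-G^*(f)\|_{\mathcal H}\le\frac12$ has $\Gamma(G)\ge\lambda^{\beta}$.*

With one more layer, a single network of fixed gain is exact for every $\lambda$.

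The choice of norm matters. If the layers are bounded in the supremum norm, as are those given by weak$^*$ continuous families of measures, then depth collapses even on the ball.

**Proposition 4.** *A network of any depth whose affine maps are continuous on $C([0,1])$ is a uniform limit on $E$ of networks with one hidden layer. Their hidden spaces are of the form $C(K)$, with $K$ a finite disjoint union of cubes.*

### 3.1 A Depth Hierarchy for Finite Dimensional Neural Networks

The construction behind Theorems 2 and 3 is finite dimensional. It gives the following statement about fully connected networks.

**Theorem 5.** *Let $L\ge1$ and $0<\epsilon<1$. There are $\beta=\beta(L)>0$ and $C=C(L,\epsilon,g)$ such that the following holds for all $d$ in an infinite geometric progression. There are a probability measure $\mu$ on $[-1,1]^d$ and a finite network $G^*_d:\mathbb R^d\to\mathbb R^n$, with $n\le d$, such that:*

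1. *$G_d^*$ has activation $g$, has $L+1$ hidden layers of width at most $Cd$, and has weight matrices of norm at most $C$. Also $\|G_d^*\|^2_{L^2(\mu)}\ge d/C$.*
2. *Every finite network $G$ with $L$ hidden layers and $\Gamma(G)\le d^{\beta}$ satisfies*
$$\|G-G_d^*\|_{L^2(\mu)}\ge(1-\epsilon)\,\|G_d^*\|_{L^2(\mu)} .$$

Part 2 places no restriction on the widths or biases of $G$, and its activations may be adapted to the target.

## 4. Related Work

Uniform approximation theory for operator networks has mostly concerned compact sets. This is the setting of Chen and Chen (1995), Guss and Salakhutdinov (2019) and Kovachki et al. (2023), and of the parameter bounds of Lanthaler and Stuart (2023) and Liu and Shen (2026). Schwab et al. (2026) observe that architectures with a finite dimensional linear encoder cannot approximate even the identity on a bounded set that is not precompact. That obstruction does not apply to infinite networks, and it does not distinguish depths.

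Most depth separations count units. Telgarsky (2016) separates depths using rapidly oscillating functions. Eldan and Shamir (2016), Daniely (2017) and Safran et al. (2024) separate one hidden layer from two in high dimension. Vardi and Shamir (2020) show that superpolynomial size separations at larger constant depths, for well-behaved targets, would settle open problems about threshold circuits. For unlimited width and bounded norm, Ongie et al. (2020) and Parkinson et al. (2024) separate one hidden layer from two. Theorem 5 covers all depths. It bounds a norm rather than a size, so the circuit barrier does not apply.

Our construction borrows from algebraic complexity. The partial derivative method is due to Nisan and Wigderson (1997). Limaye, Srinivasan and Tavenas (2021) applied it to blocks of variables of unequal sizes, obtaining lower bounds and a depth hierarchy for constant depth algebraic circuits. We take from them the unequal blocks, the full rank target, and the case distinction between one large factor and many small ones. Bhargav et al. (2022) refined the arithmetic choice of block sizes. Alternating products with Hadamard transforms is familiar from Forrelation (Aaronson and Ambainis, 2015).

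Those circuit bounds concern exact computation with polynomial gates, and they lose a factor for each summand. The new work here is to handle approximation, nonsmooth activations and unlimited width, which is done in Lemmas 10 and 11. Proposition 4 uses the known device of replacing activations by polynomials, as in Zhang et al. (2016).

## 5. Proofs

The argument has three parts. We first construct a polynomial map that $L+1$ hidden layers approximate with bounded gain. We then introduce a seminorm on derivative tensors that linear contractions cannot increase, whatever their width. Finally we replace an arbitrary network with $L$ hidden layers by a smooth map, and use the seminorm to show that it is almost uncorrelated with the polynomial.

**Notation: Gaussian Analysis.** Expectations are over a standard Gaussian vector $s$. For $t>0$ let
$$Sf(s)=\mathbb E_\xi\, f\big(e^{-t}s+\sqrt{1-e^{-2t}}\,\xi\big)$$
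be the Ornstein–Uhlenbeck operator, where $\xi$ is an independent standard Gaussian. It is a contraction on $L^1$ and $L^2$. We use two standard facts (see Janson, 1997).

* **(G1)** For Lipschitz $f$, the Hermite expansion gives $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ and $\|S^2f-f\|_2^2\le2t\,\mathbb E\|\nabla f\|^2$.
* **(G2)** Hypercontractivity (Nelson, 1973) gives $\|Sf\|_{2+2t}\le\|f\|_2$. It also gives $\|p\|_q\le q^{j/2}\|p\|_2$ for $q\ge2$ and polynomials $p$ of degree at most $j$.

### 5.1 The Target Polynomial

Fix $L$ and put $\Lambda=32\cdot36^L$. For $1\le\ell\le L+1$ define integers by
$$k_{-1}=k_0=1,\qquad a_\ell=\Lambda k_{\ell-1},\qquad k_\ell=a_\ell k_{\ell-1}+k_{\ell-2},$$
and then, going downwards,
$$e_{L+1}=0,\qquad e_L=1,\qquad e_{\ell-2}=a_\ell e_{\ell-1}+e_\ell .$$
Write $k=k_{L+1}$. The recursions show that the left side of the following identity does not depend on $\ell$, so
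$$k_\ell e_{\ell-1}+k_{\ell-1}e_\ell=k\qquad(0\le\ell\le L+1).\tag{1}$$

Build a tree whose root has *type* $L+1$. A node of type $\ell\ge1$ has $a_\ell$ children of type $\ell-1$ and one child of type $\ell-2$. Nodes of type $0$ are leaves of weight $e_0$, and nodes of type $-1$ are leaves of weight $-e_{-1}$. By induction, a node of type $\ell$ has $k_\ell$ leaves, of total weight $(-1)^\ell e_\ell$. Number the leaves by $[k]=\{1,\dots,k\}$, call their weights $w_j$, and put $w(B)=\sum_{j\in B}w_j$.

**Lemma 6 (Imbalance).** *Let $1\le\ell\le L$, and let $B\subset[k]$ have $|B|\ge k_{\ell+1}/2$. If $\pi$ partitions $B$ into sets of size less than $k_\ell$, then $\sum_{P\in\pi}|w(P)|\ge\Lambda k/4$.*

**Proof.** Let $\nu_i\in\mathbb Z^2$ count the leaves of each type under a node of type $i$. Since $\nu_i=a_i\nu_{i-1}+\nu_{i-2}$, any two consecutive $\nu_i$ form a basis of $\mathbb Z^2$. Write the count vector of $P\in\pi$ as $p\nu_{\ell-1}+q\nu_\ell$. Then $0<pk_{\ell-1}+qk_\ell<k_\ell$, which forces $p\ne0$ and $pq\le0$. Hence
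$$|w(P)|=|pe_{\ell-1}-qe_\ell|\ge e_{\ell-1}\ge\frac{k}{2k_\ell}.$$
The last step uses (1), $e_\ell\le e_{\ell-1}$ and $k_{\ell-1}\le k_\ell$. There are at least $k_{\ell+1}/(2k_\ell)\ge\Lambda k_\ell/2$ parts. ∎

So far everything depends only on $L$. Now let $N$ be a positive integer. Take disjoint sets of bit positions $R_1,\dots,R_{L+1}$ with $|R_\ell|=Na_\ell e_{\ell-1}$, and let $I=\{0,1\}^{R_1\cup\dots\cup R_{L+1}}$. By telescoping and (1), $\sum_\ell a_\ell e_{\ell-1}=e_{-1}+e_0-1=k-1$. Set
$$n=|I|=2^{N(k-1)},\qquad d=kn .$$

Assign to each node $\tau$ of type $\ell$ a set $O(\tau)\subset\bigcup_{i>\ell}R_i$ of size $Ne_\ell$, as follows. The root receives the empty set. At a node $\tau$ of type $\ell\ge1$, split $R_\ell$ equally among the children of type $\ell-1$, and give $R_\ell\cup O(\tau)$ to the child of type $\ell-2$.

Leaf $j$ carries a block $s_j$ of $n_j=2^{N|w_j|}$ independent standard Gaussian variables, indexed by $\{0,1\}^{O(j)}$. The blocks are independent, and $s=(s_1,\dots,s_k)$. Define vectors $F_\tau\in\mathbb R^I$, depending on $s$, by
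$$F_j(c)=s_j(c|_{O(j)})\ \text{ at a leaf},\qquad F_\tau=\mathsf H_\ell\Big[\prod_{\tau'\text{ child of }\tau}F_{\tau'}\Big]\ \text{ at a node of type }\ell\ge1 .$$
The product is coordinatewise, and $\mathsf H_\ell$ is the orthogonal Hadamard transform in the positions $R_\ell$:
$$(\mathsf H_\ell f)(c)=2^{-|R_\ell|/2}\sum_{r\in\{0,1\}^{R_\ell}}(-1)^{r\cdot c|_{R_\ell}}f(c\text{ with }c|_{R_\ell}\text{ replaced by }r).$$
The target is $F=F_{\rm root}$.

For $B\subset[k]$, a *$B$-tensor* is an element of $\bigotimes_{j\in B}\mathbb R^{n_j}$. An $\emptyset$-tensor is a scalar. The *matrix* of a $B$-tensor has rows indexed by the blocks of positive weight and columns indexed by the blocks of negative weight.

**Lemma 7.** *Each $F_\tau(c)$ is a polynomial of degree at most $k$ with $\mathbb EF_\tau(c)^2=1$. At the root, $F(c)=\langle\Theta_c,s_1\otimes\cdots\otimes s_k\rangle$, where for some $p$ the matrix of $\Theta_c$ is $2^{-p/2}$ times a $2^p\times2^p$ signed permutation matrix.*

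**Proof.** Expand the recursion. Each internal node $\tau$ of type $\ell$ contributes a sum over a string $r_\tau\in\{0,1\}^{R_\ell}$, a sign, and a factor $2^{-|R_\ell|/2}$. Types decrease along branches, so $r_\tau$ is never overwritten below $\tau$. If $r=(r_\tau)$ has $p$ bits in total, then
$$F(c)=2^{-p/2}\sum_r\pm\prod_{j=1}^ks_j(i_j(r)).$$

Follow one bit of $r_\tau$. Its position is given to exactly two children, of types $\ell-1$ and $\ell-2$. From there it passes only to a child whose type is lower by two. The bit therefore appears in the index $i_j$ of exactly one leaf of type $0$ and exactly one leaf of type $-1$. Every bit of every $i_j$ arises in this way, because $O(\mathrm{root})$ is empty.

Thus $r$ corresponds bijectively both to the row index and to the column index, which proves the second claim. The same expansion at any node is a normalized signed sum of distinct multilinear monomials. These are orthonormal, which proves the first claim. ∎

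For a parameter $M\ge1$, the network input will be
$$x(s)=\big(\sin(F_j/M)\big)_{j\in[k]}\in[-1,1]^d .$$
Each coordinate of $x$ is a smooth $1$-Lipschitz function of a single coordinate of $s$.

To pass to functions, identify $I$ with the first $N(k-1)$ binary digits of a point of $[0,1]$. Vectors in $\mathbb R^I$ then become step functions. Let $\rho_j=\pm1$ according to digit number $N(k-1)+j$, and put $\rho=\prod_j\rho_j$. Define $\iota:\mathbb R^d\to\mathcal H$ by concatenating $\rho_1x_1,\dots,\rho_kx_k$. Then $\|\iota\|=d^{-1/2}$.

**Lemma 8 (Realization).** *For every $\epsilon>0$ there are $M$, $C$ and $G^*\in\mathcal G_{L+1}$, all independent of $N$, such that for every $N$:*

* *(a) Some finite network $G_d^*$ with activation $g$, with $L+1$ hidden layers of width at most $Cd$, and with weight norms at most $C$ satisfies $\mathbb E\|G^*_d(x)-F\|^2\le\epsilon^2n$.*
* *(b) $\mathbb E\|G^*(\iota x)-\rho F\|_{\mathcal H}^2\le\epsilon^2$.*

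Appendix A contains the proof.

### 5.2 Test Tensors

For a $B$-tensor $X$, let $\|X\|$ be its Euclidean norm. Let $|X|_*$ be the sum of the singular values of its matrix, divided by $(\prod_{j\in B}n_j)^{1/4}$. The shorter side of the matrix has length $(\prod_{j\in B}n_j)^{1/2}\,2^{-N|w(B)|/2}$. Tensor products over disjoint sets correspond to Kronecker products of matrices. Therefore
$$|X|_*\le2^{-N|w(B)|/4}\|X\|,\qquad|X\otimes Y|_*=|X|_*|Y|_* .\tag{2}$$

**Definition 9.** A $B$-tensor $\Theta$ is a **test** if $|\langle X,\Theta\rangle|\le|X|_*$ for all $B$-tensors $X$. If $X$ is a function from a measure space to the $B$-tensors, put
$$\|X\|_2=\Big(\int\|X\|^2\Big)^{1/2},\qquad[X]=\sup_{\Theta\text{ a test}}\Big(\int\langle X,\Theta\rangle^2\Big)^{1/2}.$$

By (2), every test has $\|\Theta\|\le1$. By Lemma 7 and the duality of the nuclear and operator norms, every $\Theta_c$ is a test.

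The supremum in $[X]$ is outside the integral, which makes $[X]$ insensitive to width. The next lemma shows that smallness of $[X]$ survives multiplication by a second factor, even one correlated with $X$.

**Lemma 10 (Products).** *Let $X$ and $Y$ be square integrable functions with values in the $P$-tensors and $P'$-tensors, where $P\cap P'=\emptyset$. For every test $\Theta$ on $P\cup P'$,*
$$\int|\langle X\otimes Y,\Theta\rangle|\le\big([X]\,\|X\|_2\big)^{1/2}\,\|Y\|_2 .$$

**Proof.** Take the singular value decomposition $\Theta=\sum_i\kappa_i\,A_i\otimes A_i'$ across the split into $P$ and $P'$. The families $(A_i)$ and $(A_i')$ are orthonormal, and $\sum\kappa_i^2\le1$. Each $\kappa_iA_i$ is a test, because (2) gives
$$|\langle Z,\kappa_iA_i\rangle|=|\langle Z\otimes A_i',\Theta\rangle|\le|Z|_*|A'_i|_*\le|Z|_*$$
for every $P$-tensor $Z$. Put $\chi_i=(\int\langle X,A_i\rangle^2)^{1/2}$. Then $\kappa_i\chi_i\le[X]$ and $\sum\chi_i^2\le\|X\|_2^2$, so
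$$\sum_i\kappa_i^2\chi_i^2\le[X]\sum_i\kappa_i\chi_i\le[X]\,\|X\|_2 .$$
Pointwise, $|\langle X\otimes Y,\Theta\rangle|\le\|Y\|\,(\sum_i\kappa_i^2\langle X,A_i\rangle^2)^{1/2}$. Integrate and apply Cauchy–Schwarz. ∎

### 5.3 Smoothing a Network

Let $G:\mathbb R^d\to\mathbb R^I$ be a finite network with $L$ hidden layers and gain $\Gamma>0$. Replacing an activation $\phi$ by $r\mapsto\phi(cr)/c$ keeps it $1$-Lipschitz. We may therefore rescale the layers and write
$$G(x(s))=\Gamma\sqrt d\,(W_Lh^L+b_L),\qquad h^0=x/\sqrt d,\qquad h^\ell_\omega=g_\omega\big((W_{\ell-1}h^{\ell-1}+b_{\ell-1})_\omega\big).\tag{3}$$
Here $\|W_\ell\|=1$, the index $\omega$ runs over the units of a layer, and each $g_\omega$ is $1$-Lipschitz.

Fix $0<\eta\le1/(5L)$ and take $t=\eta^2$ in $S$. Write $a\lesssim b$ if $a\le\eta^{-C}b$, with $C$ depending only on $L$. For a smooth scalar function $f$, let $\nabla_Bf$ be the $B$-tensor of mixed partial derivatives with one derivative in each block of $B$. We regard a layer as a function of $(\omega,s)$. Unless stated otherwise, we sum over $\omega$ and take the expectation over $s$.

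Set $\tilde h^0=h^0$. Given $\tilde h^{\ell-1}$, let $y=W_{\ell-1}\tilde h^{\ell-1}+b_{\ell-1}$, and define for each unit
$$\sigma^2=\operatorname{Var}y,\qquad z=S(y-\mathbb Ey),\qquad u=Sz,\qquad v=S(z^2)+\sigma^2,$$
$$\tilde h^\ell=\Phi(u,v),\qquad\Phi(u,v)=\mathbb E_\zeta\,g_\omega\big(\mathbb Ey+u+\eta\sqrt v\,\zeta\big),\qquad\zeta\sim N(0,1).$$
Each activation is thus smoothed at a scale adapted to the unit and to the input. The result need not be a network. Units with $\sigma=0$ are constant, and we omit them from all derivative estimates.

Let $\mathfrak m$ be the measure on pairs $(\omega,s)$ given by $\int f\,d\mathfrak m=\sum_\omega\mathbb E[v_\omega f_\omega]$. For nonempty $P\subset[k]$ put
$$U_P=\frac{\nabla_Pu}{\sqrt v},\qquad V_P=\frac{\nabla_Pv}{v}.$$
A *basic product* is a tensor product $\bigotimes_{P\in\pi}X_P$ over disjoint nonempty sets, with each $X_P\in\{U_P,V_P\}$. We allow the empty product $1$.

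**Lemma 11 (Smoothing).** *The functions above are smooth, with derivatives of polynomial growth. For $1\le\ell\le L$:*

* *(a) $\|\tilde h^\ell-h^\ell\|_2\le5\ell\eta$.*
* *(b) $\|\nabla_Bz\|_2\lesssim1$ for every $B\subset[k]$, including $B=\emptyset$.*
* *(c) Every basic product has norm $\lesssim1$ in $L^2(\mathfrak m)$ and in $L^4(\mathfrak m)$.*
* *(d) For $B\neq\emptyset$, $v^{-1/2}\nabla_B\tilde h^\ell$ is a sum of the basic products over partitions of $B$, each multiplied by a scalar function of absolute value $\lesssim1$.*

This lemma is also proved in Appendix A.

### 5.4 Proof of Main Results

**Theorem 12 (Correlation Bound).** *There are $C$, $N_0$ and $\alpha\in(0,1]$, depending only on $L$, such that for $N\ge N_0$, $M\ge1$ and every finite network $G:\mathbb R^d\to\mathbb R^I$ with $L$ hidden layers,*
$$\big|\mathbb E\langle G(x),F\rangle\big|\le C\,\Gamma(G)\,n^{1-\alpha}.$$

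**Proof.** If $\Gamma(G)=0$, then $G$ is constant and $\mathbb EF=0$. Otherwise use the construction of Section 5.3. Put $\delta_0=2^{-N\Lambda k/16}$ and $\delta_\ell=\delta_{\ell-1}^{1/36}$. We claim that for $0\le\ell\le L$,
$$[\nabla_B\tilde h^\ell]\lesssim\delta_\ell\qquad\text{whenever }|B|\ge k_{\ell+1}/2 .\tag{4}$$
For $\ell=0$ such a set has at least two elements, so $\nabla_Bh^0=0$. Assume (4) for $\ell-1$, and write $\delta=\delta_{\ell-1}$. We will twice use the interpolation inequality
$$\|f\|_{L^2(\mathfrak m)}\le\|f\|_{L^1(\mathfrak m)}^{1/3}\,\|f\|_{L^4(\mathfrak m)}^{2/3}.\tag{5}$$

*Step 1: linear operations.* For a fixed test $\Theta$, the vector $(\langle\nabla_By_\omega,\Theta\rangle)_\omega$ is the image under $W_{\ell-1}$ of the corresponding vector for $\tilde h^{\ell-1}$. Also $\nabla_BS=e^{-t|B|}S\nabla_B$. Both $W_{\ell-1}$ and $S$ are contractions, so
$$[\nabla_Bu]\le[\nabla_Bz]\le[\nabla_By]\lesssim\delta\qquad(|B|\ge k_\ell/2).\tag{6}$$

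*Step 2: large factors.* Let $|P|\ge k_\ell$. By (6), $[U_P]_{\mathfrak m}=[\nabla_Pu]\lesssim\delta$. For a test $\Theta$, the Leibniz rule and the $L^1$ contractivity of $S$ give
$$\int|\langle V_P,\Theta\rangle|\,d\mathfrak m=\sum_\omega\mathbb E|\langle\nabla_Pv_\omega,\Theta\rangle|\le\sum_{P'\subset P}\sum_\omega\mathbb E\big|\langle\nabla_{P'}z_\omega\otimes\nabla_{P\setminus P'}z_\omega,\Theta\rangle\big| .$$
One of $P'$ and $P\setminus P'$ has at least $k_\ell/2$ elements. Apply Lemma 10 with that factor as $X$. By (6) and Lemma 11(b), the right side is $\lesssim\delta^{1/2}$. Now (5) and Lemma 11(c) give $[V_P]_{\mathfrak m}\lesssim\delta^{1/6}$.

*Step 3: the activation.* Let $|B|\ge k_{\ell+1}/2$, and let $\Theta$ be a test on $B$. We have
$$\sum_\omega\mathbb E\langle\nabla_B\tilde h^\ell_\omega,\Theta\rangle^2=\int\langle v^{-1/2}\nabla_B\tilde h^\ell,\Theta\rangle^2\,d\mathfrak m .$$
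The number of basic products depends only on $L$. By Lemma 11(d), it suffices to bound $f=\langle\bigotimes_{P\in\pi}X_P,\Theta\rangle$ in $L^2(\mathfrak m)$, where $\pi$ is a partition of $B$.

Suppose some part has at least $k_\ell$ elements. Apply Lemma 10, with that factor as $X$ and the product of the others as $Y$. Step 2 and Lemma 11(c) give $\|f\|_{L^1(\mathfrak m)}\lesssim\delta^{1/12}$. By (5), $\|f\|_{L^2(\mathfrak m)}\lesssim\delta^{1/36}=\delta_\ell$.

Suppose instead that every part has fewer than $k_\ell$ elements. By (2) and Lemma 6,
$$|f|\le\prod_{P\in\pi}2^{-N|w(P)|/4}\|X_P\|\le\delta_0\prod_{P\in\pi}\|X_P\| .$$
Lemma 11(c) gives $\|f\|_{L^2(\mathfrak m)}\lesssim\delta_0\le\delta_\ell$. This proves (4).

*Step 4: the output.* By the choice of $\Lambda$, we have $\delta_L=2^{-2Nk}\le n^{-2}$. Let $\varphi=W_L\tilde h^L+b_L$. Integrating by parts once in each Gaussian block gives, for each $c\in I$,
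$$|\mathbb E[\varphi_cF(c)]|=|\mathbb E\langle\nabla_{[k]}\varphi_c,\Theta_c\rangle|\le[\nabla_{[k]}\tilde h^L]\lesssim n^{-2}.$$
Sum over $c$, and use (3), Lemma 11(a) and $\mathbb E\|F\|^2=n$. For some $C_1=C_1(L)>0$,
$$|\mathbb E\langle G(x),F\rangle|\le\Gamma\sqrt{kn}\,\big(5L\eta\sqrt n+\eta^{-C_1}n^{-1}\big).$$
Take $\alpha=1/(C_1+1)$ and $\eta=n^{-\alpha}$, which is admissible for large $N$. ∎

**Proof of Theorem 5.** Apply Lemma 8(a) with $\epsilon'=\epsilon/3$, and let $\mu$ be the law of $x(s)$. Then $\|G_d^*\|_{L^2(\mu)}$ lies between $(1-\epsilon')\sqrt n$ and $(1+\epsilon')\sqrt n$, and part 1 follows.

Suppose $\Gamma(G)\le d^{\alpha/2}$. For large $N$, Theorem 12 gives
$$\|G-G_d^*\|_{L^2(\mu)}\ge\frac{\mathbb E\langle G_d^*(x)-G(x),F\rangle}{\sqrt n}\ge(1-2\epsilon')\sqrt n\ge(1-\epsilon)\|G_d^*\|_{L^2(\mu)} .$$
The dimensions $d=k2^{N(k-1)}$ form a geometric progression. ∎

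**Proof of Theorems 2 and 3.** Take $G^*$ from Lemma 8(b) with $\epsilon=\frac14$, and let $G\in\mathcal G_L$.

We first transfer Theorem 12 to $G$. Before each activation of $G$, insert the projection onto step functions with $2^m$ equal steps, and call the result $G_m$. As $m\to\infty$, the maps $G_m$ converge pointwise to $G$, and they are uniformly bounded on bounded sets. In orthonormal coordinates, the hidden layers of $G_m$ are finite and have the $1$-Lipschitz activation $r\mapsto2^{-m/2}g(2^{m/2}r)$.

Define $\Pi:\mathcal H\to\mathbb R^I$ by $\langle\Pi f,a\rangle=n\langle f,\rho a\rangle_{\mathcal H}$ for $a\in\mathbb R^I$. Then $\|\Pi\|=\sqrt n$, so $\Pi\circ G_m\circ\iota$ is a finite network of gain at most $\Gamma(G)$. Theorem 12 and dominated convergence give
$$|\mathbb E\langle G(\iota x),\rho F\rangle_{\mathcal H}|\le C\Gamma(G)n^{-\alpha}.$$
Since $\mathbb E\|\rho F\|_{\mathcal H}^2=1$, it follows that
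$$\sup_s\|G(\iota x(s))-G^*(\iota x(s))\|_{\mathcal H}\ge\tfrac34-C\Gamma(G)n^{-\alpha}.\tag{7}$$

Each $\iota x(s)$ is bounded by $1$ and has at most $2^kd$ steps. Extend it by constants and average it over windows of length $2/\lambda$. This gives an element of $E_\lambda$ within $L^2$ distance $(2^{k+3}d/\lambda)^{1/2}$. Choose the largest $N$ with $2^{k+3}d^3\le\lambda$. The distance is then at most $1/d$, and $n\ge c\lambda^{1/3}$ for some $c=c(L)>0$.

If $G$ is within $\frac12$ of $G^*$ on $E_\lambda$, then (7) yields
$$\tfrac14\le C\Gamma(G)n^{-\alpha}+\frac{\Gamma(G)+\Gamma(G^*)}{d}.$$
Hence $\Gamma(G)\ge\lambda^{\alpha/4}$ for large $\lambda$, which proves Theorem 3.

Every $G\in\mathcal G_L$ has finite gain, and $E_\lambda\subset E$ for all $\lambda$. This gives the inequality in Theorem 2. For the inclusion, let $\psi$ be a scalar network with one hidden layer that approximates the identity on $[-1,1]$ (Lemma 13 below). Then $f\mapsto G(\psi\circ f)$ belongs to $\mathcal G_{L+1}$ and approximates $G$ uniformly on $E$. ∎

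## 6. Conclusion

For infinite networks with layers bounded on $L^2$, the sufficiency of one hidden layer depends on compactness. On the unit ball, every further layer adds operators that could not be approximated before. On compact sets the same obstruction appears as polynomial growth of the weights with the resolution. In finite dimensions it separates all consecutive depths at unlimited width.

Three questions remain. First, our targets have high dimensional outputs, and the proof does not give a hierarchy for scalar functionals. Second, the exponent $\beta(L)$ is small, and we have not tried to optimize it. Third, the targets are constructed for the purpose. It would be useful to know whether solution operators of differential equations with rough data require a definite depth in the same way.

## References

- S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *STOC*, 2015.
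- P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.
- C. S. Bhargav, S. Dutta and N. Saxena. Improved lower bound, and proof barrier, for constant depth algebraic circuits. *MFCS*, 2022.
- T. Chen and H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Trans. Neural Networks* 6, 1995.
- G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2, 1989.
- A. Daniely. Depth separation for neural networks. *COLT*, 2017.
- R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- W. H. Guss and R. Salakhutdinov. On universal approximation by neural networks with uniform guarantees on approximation of infinite dimensional maps. arXiv preprint, 2019.
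- K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 1991.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- N. Kovachki, Z. Li, B. Liu, K. Azizzadenesheli, K. Bhattacharya, A. Stuart and A. Anandkumar. Neural operator: learning maps between function spaces with applications to PDEs. *JMLR* 24, 2023.
- S. Lanthaler and A. M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924, 2023.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
- N. Limaye, S. Srinivasan and S. Tavenas. Superpolynomial lower bounds against low-depth algebraic circuits. *FOCS*, 2021.
- R. Liu and J. Shen. Uniform approximation for operator learning on compact sets. arXiv:2610.11709, 2026.
- T. Miyato, T. Kataoka, M. Koyama and Y. Yoshida. Spectral normalization for generative adversarial networks. *ICLR*, 2018.
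- E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.
- N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Comput. Complexity* 6, 1997.
- G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
- S. Parkinson, G. Ongie, R. Willett, O. Shamir and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. *COLT*, 2024.
- I. Safran, D. Reichman and P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. arXiv preprint, 2024.
- C. Schwab, J. Westermann and J. Zech. Operator surrogates. arXiv:2610.18210, 2026.
- M. Stinchcombe. Neural network approximation of continuous functionals and continuous functions on compactifications. *Neural Networks* 12, 1999.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
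- G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. *NeurIPS*, 2020.
- Y. Zhang, J. Lee and M. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. *ICML*, 2016.

## Appendix A. Proofs of Technical Lemmas

**Lemma 13.** *For every $r\ge1$ and $\epsilon>0$ there is a finite network $\psi:\mathbb R^r\to\mathbb R$ with one hidden layer and activation $g$ such that $|\psi(y)-y_1\cdots y_r|\le\epsilon(1+\|y\|)^{r+1}$ for all $y$.*

**Proof.** Since $g$ is Lipschitz and not affine, some difference $\phi=g(\cdot+h)-g$ is bounded and nonconstant. Hornik (1991) proved that such a function is discriminatory: a finite signed measure on $\mathbb R^r$ that annihilates every $\phi(a\cdot y+b)$ is zero. By the Hahn–Banach and Riesz theorems, the functions $\phi(a\cdot y+b)(1+\|y\|)^{-r-1}$ therefore span a dense subspace of $C_0(\mathbb R^r)$. This space contains $y_1\cdots y_r(1+\|y\|)^{-r-1}$. ∎

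### A.1 Proof of Lemma 8

*(a)* Let $\mathcal N_\ell$ be the set of nodes of type at most $\ell$ whose parent has type greater than $\ell$, and let $\mathcal N_{L+1}$ consist of the root. Thus $\mathcal N_0$ is the set of leaves. Stage $\ell$ of the computation maps $(F_\tau)_{\tau\in\mathcal N_{\ell-1}}$ to $(F_\tau)_{\tau\in\mathcal N_\ell}$. At nodes of type $\ell$ it takes a coordinatewise product and applies $\mathsf H_\ell$. The other vectors are copied, which is a product with one factor.

Replace each product by a network from Lemma 13, applied coordinatewise. Each stage becomes one hidden layer. Measure errors in $L^2$ over $s$ and a uniform $c\in I$. By Lemma 7 and (G2), all moments of $F_\tau(c)$ are bounded independently of $N$. The error of a stage on its exact input can therefore be made arbitrarily small, uniformly in $N$.

Choose the approximations from the last stage to the first. Once the later stages are fixed, their composition has a Lipschitz bound independent of $N$. We can thus choose stage $\ell$ so that it contributes at most $\epsilon/(L+2)$ to the final error. Finally, feed $Mx$ to the first stage. Since $|M\sin(r/M)-r|\le|r|^3/(6M^2)$, a large $M$ makes this contribution at most $\epsilon/(L+2)$ as well. Summing the $L+2$ contributions gives the error bound.

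Every weight matrix is a product of orthogonal maps and of fixed matrices tensored with the identity on $\mathbb R^I$. This gives the bounds on norms and widths.

*(b)* For a node $\tau$, let $\rho_\tau$ be the product of the $\rho_j$ over its leaves, and let $j_\tau$ be the largest of these leaves. Write $\mathcal H_{N,\tau}=\rho_\tau\mathbb R^I\subset\mathcal H$. Functions in this subspace change sign when digit $N(k-1)+j_\tau$ is flipped, and they depend on no later digit. For fixed $\tau$, the subspaces $\mathcal H_{N,\tau}$ with $N\ge1$ are therefore mutually orthogonal.

If $\tau$ has type $\ell\ge1$, define one operator on $\mathcal H$ by $\rho_\tau a\mapsto\rho_\tau\mathsf H_\ell a$ on each $\mathcal H_{N,\tau}$, and by zero on their common orthogonal complement. It has norm one. Use it in place of $\mathsf H_\ell$ in the construction of (a), with the same scalar networks applied pointwise on $[0,1]$. This defines a single $G^*\in\mathcal G_{L+1}$.

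For every $N$, the exact stages map the leaf functions $\rho_jF_j$ to $\rho_\tau F_\tau$ at each node $\tau$. The signs change none of the moments. The Lipschitz bounds in (a) used only $\|\mathsf H_\ell\|\le1$. The same error estimate therefore applies. ∎

### A.2 Proof of Lemma 11

*Smoothness and (d).* Fix $u_0\in\mathbb R$ and $v_0>0$, and put
$$\phi(r)=\frac{g_\omega(\mathbb Ey+u_0+\sqrt{v_0}\,r)-g_\omega(\mathbb Ey+u_0)}{\sqrt{v_0}},\qquad\text{so that }|\phi(r)|\le|r| .$$
Up to an additive constant, $\Phi(u_0+\sqrt{v_0}\,p,\,v_0q)$ equals $\sqrt{v_0}$ times the integral of $\phi$ against the density of $N(p,\eta^2q)$. Differentiating that density at $(p,q)=(0,1)$ gives
$$|\partial_u^i\partial_v^j\Phi(u,v)|\le C_{i,j}\,\eta^{1-i}\,v^{(1-i)/2-j}\qquad(i+j\ge1).\tag{8}$$
Since $v\ge\sigma^2>0$, smoothness and polynomial growth follow by induction on the layer.

By the chain rule, $\nabla_B\Phi(u,v)$ is a sum over partitions of $B$, with each part assigned to $u$ or to $v$. A term with $i$ parts assigned to $u$ and $j$ parts assigned to $v$ is a basic product multiplied by $v^{i/2+j}\,\partial_u^i\partial_v^j\Phi$. By (8), this factor has absolute value $\lesssim\sqrt v$. This proves (d).

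*(a)* Let $y^\circ=W_{\ell-1}h^{\ell-1}+b_{\ell-1}$ be the original preactivation. It is a $1$-Lipschitz function of $h^0$, and $\sum_\omega\|\nabla h^0_\omega\|^2\le1$. Comparing partial derivatives gives $\sum_\omega\|\nabla y^\circ_\omega\|^2\le1$ almost everywhere. By induction, $\|y-y^\circ\|_2\le5(\ell-1)\eta\le1$. Hence (G1) gives
$$\sum_\omega\sigma_\omega^2\le4,\qquad\sum_\omega\mathbb Ev_\omega\le8,\qquad\|S^2y-y^\circ\|_2\le5(\ell-1)\eta+\sqrt2\,\eta .\tag{9}$$
Since $\mathbb Ey+u=S^2y$, each unit satisfies $|\tilde h^\ell-h^\ell|\le|S^2y-y^\circ|+\eta\sqrt v$. Now (a) follows from (9) and $\sqrt2+\sqrt8<5$.

*(b)* Gaussian integration by parts gives
$$\nabla_BSf(s)=(e^{2t}-1)^{-|B|/2}\,\mathbb E_\xi\Big[f\big(e^{-t}s+\sqrt{1-e^{-2t}}\,\xi\big)\bigotimes_{j\in B}\xi_j\Big].$$
For a $B$-tensor $A$ of norm one, the polynomial $\langle A,\bigotimes_{j\in B}\xi_j\rangle$ has $L^2$ norm one. By Hölder's inequality and (G2), for $q\ge2$ and $1/q+1/q'=1$,
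$$\|\nabla_BSf\|\le\eta^{-k}q^{k/2}\,\big(S|f|^{q'}\big)^{1/q'}\qquad\text{pointwise.}\tag{10}$$
Take $q=2$ and $f=y-\mathbb Ey$. Then (9) gives (b).

*(c)* For each unit put $J=1+S(|z|^{2+2t})/v^{1+t}$. By (G2), $\mathbb E|z|^{2+2t}\le\sigma^{2+2t}$. Since $v\ge\sigma^2$, (9) gives
$$\int J\,d\mathfrak m\le8+\sum_\omega\sigma_\omega^{-2t}\,\mathbb E|z_\omega|^{2+2t}\le12 .$$

Applying (10) with $q=2$ and $f=z$ gives $\|U_P\|\lesssim1$ pointwise. For $V_P$, put $\theta=1/(4k)$ and $q=(1+t)/(\theta t)$. Then $2\le q\lesssim1$ and $1/q'=1-\theta+\theta/(1+t)$. Hölder's inequality gives
$$\big(S|z|^{2q'}\big)^{1/q'}\le\big(S(z^2)\big)^{1-\theta}\big(S|z|^{2+2t}\big)^{\theta/(1+t)}\le vJ^{\theta}.$$
By (10) with $f=z^2$, we get $\|V_P\|\lesssim J^{1/(4k)}$.

A basic product has at most $k$ factors, so its norm is $\lesssim J^{1/4}$ pointwise. Since $J\ge1$ and $\int J\,d\mathfrak m\le12$, both bounds in (c) follow. ∎

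### A.3 Proof of Proposition 4

Let $\mathcal A$ consist of the maps $f\mapsto b+\sum_{r=1}^RA_r(f^{\otimes r})$ on $E$. Here $b\in C([0,1])$, and each $A_r:C([0,1]^r)\to C([0,1])$ is bounded and linear. This class contains the identity and is stable under continuous affine maps.

It is also stable under pointwise products. Indeed, represent $A_r$ and $A'_{r'}$ by uniformly bounded families of measures indexed by the output point. The product measures define a bounded operator on $C([0,1]^{r+r'})$. Its values are continuous on tensor products of functions, and hence on all functions by density.

Each map in the uniform closure of $\mathcal A$ is bounded, and $g$ is a uniform limit of polynomials on bounded intervals. The closure is therefore stable under $g$, so it contains every network in the proposition.

Finally, Lemma 13 lets us replace $f(u_1)\cdots f(u_r)$ by $\psi(f(u_1),\dots,f(u_r))$, with arbitrarily small error uniformly on $E$. This turns each element of $\mathcal A$ into a network with one hidden layer, indexed by finitely many copies of the cubes $[0,1]^r$. ∎
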